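\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\opt}{\mathcal A^{\rm opt}}
\newcommand{\cp}{\stackrel{P}{\rightarrow}}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}

\title{How Far Can Matched Pairs Be Improved?\\ Lower Bounds for Experiments with Imperfect Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much any design can gain over matched pairs when the target is the local average treatment effect. By the ``shortfall'' of a design, we mean the largest proportion by which the variance of the linear term of the Wald estimator exceeds the efficiency bound, among distributions with Lipschitz conditional means and a variance of complier effects that is bounded below. We consider all designs that treat half of the sample and treat each unit with probability one half. For every sample size and every distribution of $k$ covariates with finite second moments, the shortfall of optimal Euclidean pairing is at most a universal constant times $k^2$ times that of any such design. An example shows that the order $k^2$ is attained. For fixed $k$, the shortfall can vanish if and only if the compliance rate is large relative to the expected squared distance within optimal pairs. We show further that any pairs can be grouped into ``pairs of pairs'' at the price of a universal factor in expected squared distance, whatever the dimension. Finally, for bounded outcomes, $k\ge5$ bounded covariates with a bounded density, $n$ pairs, and compliance rates far above $n^{-1/2}$, we find a threshold at compliance $n^{-2/k}$. Far above it, the Wald estimator with optimal pairs attains the bound and its $t$-test is asymptotically exact. Far below it, no design and no estimator comes uniformly within a constant factor of the bound.
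\end{abstract}

\section{Introduction}

This paper studies the limits of matched-pair experiments in which some units do not comply with their assignment. For such experiments, \cite{BGST} show that the Wald estimator of the local average treatment effect is asymptotically normal with a variance equal to the efficiency bound of \cite{BLST}, and they estimate this variance consistently. Their analysis holds the compliance rate fixed. It requires Lipschitz conditional moments, close pairs, and close ``pairs of pairs.'' In a finite sample, pairs are not perfectly close. The resulting imbalance comes from all units, while information about the effect comes only from compliers. We ask how close the pairs must be relative to the compliance rate, and whether another design or estimator could do with less.

We first compare designs. Let $M_n$ be the expected average squared distance within $n$ optimally matched pairs, and let $p$ be the compliance rate. We take the worst case over distributions with Lipschitz conditional means and a variance of complier effects that is bounded below. Under optimal pairing, the variance of the linear term of the Wald estimator exceeds the bound by a proportion of order at most $M_n/p$. Our main result is that no design that treats half of the sample, and each unit with probability one half, can reduce this proportion below order $M_n/(k^2p)$, where $k$ is the number of covariates. The result holds at every sample size and separately for each covariate distribution with finite second moments, even if the designer knows that distribution. We then construct, for $k\ge6$ and large $n$, a covariate distribution for which another design does beat optimal pairing by a factor of order $k^2$.

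Next, we turn to inference. We show that the expected sum of squared steps along the best path through an i.i.d.\ sample is at most a universal constant times that of the best pairing. Pairs that are close in mean square can therefore always be grouped into close pairs of pairs. For bounded outcomes and optimal pairs, it follows that the $t$-test of \cite{BGST} is asymptotically exact, in any dimension, whenever $np^2\to\infty$ and $M_n/p\to0$. Lastly, we show that covariate adjustment cannot remove the need for a condition of the second kind. In fixed dimension, suppose that $p\to0$, $np^2\to\infty$, and $p$ is small relative to the squared distance from a typical unit to its nearest neighbor. Then no design and no estimator comes uniformly within a constant factor of the bound.

The closest earlier work is \cite{Cyt}. Under perfect compliance, he shows that matched pairs attain the minimax excess variance $n^{-2/k}$ over Lipschitz models, for fixed $k\ge3$ and covariate densities on the unit cube that are bounded above and below. His lower bound is a worst case over such densities, and its constant depends on $k$. Our Theorem \ref{thm:lower} instead applies to each covariate distribution, including discrete, singular and unbounded ones, for which $n^{-2/k}$ need not be the right order. Theorems \ref{thm:lower} and \ref{thm:sharp} together also determine how the largest gain over optimal pairing grows with $k$. Other optimality results for pairs use different criteria. In \cite{Kallus}, the Lipschitz function is chosen after the allocation. In \cite{Bai}, the optimal pairing depends on the conditional mean of the outcomes. \cite{BRS} construct close pairs of pairs for bounded covariates of fixed dimension, and \cite{CPS} study the orders of random matchings, tours and spanning trees in certain tree metrics. Our proofs borrow random-sign perturbations, as in \cite{Cyt}; random partitions by balls from \cite{CCGGP}; the ``moats'' used in \cite{GW}; a tree traversal of the kind used in \cite{AB}; and the Gram--Schmidt walk design of \cite{HSSZ}.

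Section \ref{sec:setup} introduces the model and the criterion. Section \ref{sec:main} contains the lower bound for designs, the example, and the results on variance estimation. Section \ref{sec:adj} treats arbitrary estimators, and Section \ref{sec:recs} draws some lessons for practice. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

We use the notation of \cite{BGST}. There are $N=2n$ units. Unit $i$ has covariates $X_i\in\mathbf R^k$, potential outcomes $Y_i(0),Y_i(1)$, and potential take-up decisions $D_i(0),D_i(1)\in\{0,1\}$. These variables are i.i.d.\ across units with distribution $Q$. Given an assignment $A_i\in\{0,1\}$, we observe $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. Write $\bar A_i=2A_i-1$ and $X^{(n)}=(X_1,\dots,X_{N})$, and define $A^{(n)}$ likewise. Let $C_i=I\{D_i(1)>D_i(0)\}$ indicate compliers. The local average treatment effect is $\Delta(Q)=E[Y_i(1)-Y_i(0)\mid C_i=1]$. Define
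\[
Y_i^*(a)=Y_i(D_i(a))-\Delta(Q)D_i(a),\qquad m_a(x)=E[Y_i^*(a)\mid X_i=x],\qquad v_a(x)=\var[Y_i^*(a)\mid X_i=x],
\]
and set $g=(m_1+m_0)/2$, $\tau=m_1-m_0$ and $v=v_1+v_0$.

Constants $L,\sigma>0$ are fixed throughout, and $\|\cdot\|$ is the Euclidean norm. The symbol $\mu$ always denotes a distribution on $\mathbf R^k$ with finite second moments. For $p\in(0,1]$, let $\mathbf Q(\mu,p)$ be the set of distributions satisfying the following assumption.

\begin{assumption}\label{ass:Q}
Under $Q$,
\begin{enumerate}[\rm (a)]
\item $X_i\sim\mu$ and $E[Y_i(d)^2]<\infty$ for $d\in\{0,1\}$;
\item $P\{D_i(1)\ge D_i(0)\}=1$ and $P\{C_i=1\}=p$;
\item $\var[Y_i(1)-Y_i(0)\mid C_i=1]\ge\sigma^2$;
\item $m_0$ and $m_1$ are $L$-Lipschitz.
\end{enumerate}
\end{assumption}

Parts (c) and (d) are quantitative counterparts of the nondegeneracy and smoothness conditions in Assumption 2.1 of \cite{BGST}. The distributions that we use to prove lower bounds satisfy that assumption as well, and they have no always-takers.

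A \emph{design} $\cA$ is a conditional distribution of $A^{(n)}$ given $X^{(n)}$, with $A^{(n)}$ independent of the potential outcomes and decisions given $X^{(n)}$. It may depend on $\mu$, $p$, $L$ and $\sigma$. In Section \ref{sec:main} we restrict designs as follows.

\begin{assumption}\label{ass:A}
$\sum_iA_i=n$, and $P\{A_i=1\mid X^{(n)}\}=1/2$ for every $i$.
\end{assumption}

A matched-pair design uses $X^{(n)}$ to choose a permutation $\pi$. It then treats one member of each pair $\{\pi(2j-1),\pi(2j)\}$ according to independent fair coins. We write $\opt$ for any such design whose pairs attain the minimum in
\[
M_n(\mu)=E\Big[\min_\pi\frac1n\sum_{1\le j\le n}\|X_{\pi(2j)}-X_{\pi(2j-1)}\|^2\Big].
\]

When $\sum_iA_i=n$, the Wald estimator is $\hat\Delta_n=\sum_i\bar A_iY_i/\sum_i\bar A_iD_i$. Whenever it is defined,
\begin{equation}\label{eq:wald}
\sqrt n(\hat\Delta_n-\Delta(Q))=\frac{Z_n}{\hat p_n},\qquad Z_n=\frac1{\sqrt n}\sum_i\bar A_iY_i^*(A_i),\qquad \hat p_n=\frac1n\sum_i\bar A_iD_i.
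\end{equation}
The limiting variance in Theorem 3.1 of \cite{BGST}, which is the efficiency bound referred to above, is
\[
\nu^2(Q)=\frac1{p^2}E\Big[v(X_i)+\frac12\tau(X_i)^2\Big].
\]
Since $\hat p_n$ may vanish, $\hat\Delta_n$ need not have a variance. We therefore work with its linear term $Z_n/p$, and define the \emph{shortfall} of a design as
\[
\cE_n(\cA,\mu,p)=\sup_{Q\in\mathbf Q(\mu,p)}\frac{\var[Z_n/p]}{\nu^2(Q)}-1.
\]
A constant is called \emph{universal} if it depends on none of $n$, $k$, $\mu$, $p$, $L$, $\sigma$ and the design.

\section{Main Results}\label{sec:main}

\subsection{A Lower Bound for Every Design}

The shortfall is determined by the worst imbalance of a Lipschitz function. Let
\[
I_n(\cA,\mu)=\sup_{f\ 1\text{-Lipschitz}}\frac1nE\Big[\Big(\sum_i\bar A_if(X_i)\Big)^2\Big].
\]

\begin{lemma}\label{lem:identity}
If $\cA$ satisfies Assumption \ref{ass:A}, then $\cE_n(\cA,\mu,p)=2L^2I_n(\cA,\mu)/(\sigma^2p)$.
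\end{lemma}

The variance decomposition behind this lemma is known under perfect compliance; see \cite{Kallus} and Proposition 2.3 of \cite{Cyt}. The factor $1/p$ arises because noncompliers whose outcomes are determined by their covariates add nothing to $p^2\nu^2(Q)$, although they add to the imbalance. Our main result compares the shortfall with the cost of pairing.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_1>0$ with the following property. For all $n,k\ge1$, all $p\in(0,1]$, every $\mu$ on $\mathbf R^k$ with finite second moments, and every design $\cA$ satisfying Assumption \ref{ass:A},
\[
\cE_n(\cA,\mu,p)\ge\frac{c_1}{k^2}\,\frac{L^2M_n(\mu)}{\sigma^2p},\qquad\text{whereas}\qquad \cE_n(\opt,\mu,p)\le2\,\frac{L^2M_n(\mu)}{\sigma^2p}.
\]
\end{theorem}

The content of the theorem is the lower bound. Its proof identifies two obstacles that no assignment can avoid. First, a unit that is alone in a small region cannot be balanced against any other unit. Second, a well-separated cluster that contains an odd number of units cannot be split evenly, however large it is. The first obstacle suffices for densities on a cube that are bounded above and below, but it does not suffice in general. For instance, if $\mu$ is fixed and has finitely many support points, at least two, then isolated units are exponentially rare, yet $M_n(\mu)$ is of order $1/n$. We show that the two obstacles, summed over all locations and scales, account for the whole cost of pairing under every $\mu$.

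Theorem \ref{thm:lower} immediately tells us how rare compliers may be.

\begin{corollary}\label{cor:iff}
Fix $k$, and let $\mu_n$ and $p_n$ be any sequences. Designs $\cA_n$ that satisfy Assumption \ref{ass:A} and $\cE_n(\cA_n,\mu_n,p_n)\to0$ exist if and only if $M_n(\mu_n)/p_n\to0$. In that case, $\opt$ is such a design.
\end{corollary}

\subsection{Sharpness of the Lower Bound}

The factor $k^2$ between the two bounds in Theorem \ref{thm:lower} cannot be reduced.

\begin{theorem}\label{thm:sharp}
There are universal constants $c_2,c_3>0$ with the following property. For every $k\ge6$ and every $n$ that is sufficiently large in terms of $k$, there exist a distribution $\mu$ on $\mathbf R^k$, with bounded support and $M_n(\mu)>0$, and a design $\cA$ satisfying Assumption \ref{ass:A}, such that for all $p\in(0,1]$,
\[
\cE_n(\opt,\mu,p)\ge c_2\,\frac{L^2M_n(\mu)}{\sigma^2p}\qquad\text{and}\qquad\cE_n(\cA,\mu,p)\le\frac{c_3}{k^2}\,\frac{L^2M_n(\mu)}{\sigma^2p}.
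\]
\end{theorem}

In the example, which depends on $n$, about half of the covariates are continuous and the others encode a categorical variable. Optimal pairing often matches units from different categories. The competing design balances all low-frequency functions of the continuous covariates within each category.

\begin{remark}
Averaging over the $k$ coordinate functions shows that every matched-pair design has $I_n\ge M_n(\mu)/k$; compare Theorem 3.1 of \cite{Cyt}. In the example, every rule for forming pairs therefore loses a factor of order at least $k$. We do not know whether pairs chosen with knowledge of $\mu$ can always come within a factor of order $k$ of the best design.
\end{remark}

\subsection{Variance Estimation}

In this subsection $n$ is even. For a matched-pair design and $t\in\mathbf R$, let $\delta_j(t)$ be the treated-minus-control difference of $Y_i-tD_i$ in pair $j$, and define
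\[
S_n^2(t)=\frac1n\sum_{1\le j\le n/2}\big(\delta_{2j-1}(t)^2+\delta_{2j}(t)^2-\delta_{2j-1}(t)\delta_{2j}(t)\big).
\]
Because $\sum_j\delta_j(\hat\Delta_n)=0$, the variance estimator of \cite{BGST} equals $\hat\nu_n^2=S_n^2(\hat\Delta_n)/\hat p_n^2$. They prove its consistency under the additional requirement, their Assumption 2.4, that pairs $2j-1$ and $2j$ be close to each other. One might expect this requirement to be more demanding than close pairs when there are many covariates. In mean square, it is not.

\begin{theorem}\label{thm:pop}
There is a universal constant $c_4$ with the following property. Consider any $k$, any $\mu$ with finite second moments, and any matched-pair design, and let $\bar M_n=E[\frac1n\sum_j\|X_{\pi(2j)}-X_{\pi(2j-1)}\|^2]$. Using only the pairs and $X^{(n)}$, the pairs can be renumbered so that
\[
E\Big[\frac1n\sum_{1\le j\le n/2}\ \max_{l\in\{2,3\},\,l'\in\{0,1\}}\|X_{\pi(4j-l)}-X_{\pi(4j-l')}\|^2\Big]\le c_4\bar M_n.
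\]
With this numbering, $\big|E[S_n^2(\Delta(Q))]-\var[Z_n]\big|\le c_4L^2\bar M_n$ for every $Q\in\mathbf Q(\mu,p)$.
\end{theorem}

The numbering is computed from a minimum spanning tree of the sample. With it, the condition in Corollary \ref{cor:iff} is also enough for inference, provided that outcomes are bounded and the instrument is strong.

\begin{theorem}\label{thm:test}
Let $Q_n\in\mathbf Q(\mu_n,p_n)$, where the dimension may vary with $n$, and suppose $|Y_i(d)|\le B$ for $d\in\{0,1\}$ and a fixed $B$. Assign treatment by $\opt$ and number the pairs as in Theorem \ref{thm:pop}. If $np_n^2\to\infty$ and $M_n(\mu_n)/p_n\to0$, then
\[
\frac{\sqrt n(\hat\Delta_n-\Delta(Q_n))}{\nu(Q_n)}\cd N(0,1)\qquad\text{and}\qquad\frac{\hat\nu_n^2}{\nu^2(Q_n)}\cp1.
\]
\end{theorem}

\section{Covariate Adjustment}\label{sec:adj}

The results so far concern the Wald estimator. A covariate-adjusted estimator, such as those in Section 4 of \cite{BGST}, might remove imbalance that the design cannot. We now allow any function of the observed data as the estimator, and we drop Assumption \ref{ass:A}. Covariates that are used only for adjustment may be regarded as components of $X_i$ that the design ignores.

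\begin{theorem}\label{thm:all}
Fix $k$. Suppose that $p_n\to0$, that $np_n^2\to\infty$, and that under $\mu_n$,
\begin{equation}\label{eq:nn}
\min_{2\le i\le 2n}\|X_1-X_i\|^2/p_n\cp\infty.
\end{equation}
Let $\mathbf Q_n$ be the set of $Q\in\mathbf Q(\mu_n,p_n)$ under which $|Y_i(d)|\le2\sigma$ for $d\in\{0,1\}$. Then, for any designs, any estimators $\tilde\Delta_n$, and any $K>0$,
\[
\liminf_{n\to\infty}\ \sup_{Q\in\mathbf Q_n}P_Q\big\{\sqrt n\,|\tilde\Delta_n-\Delta(Q)|>K\nu(Q)\big\}\ge\frac12.
\]
\end{theorem}

Condition \eqref{eq:nn} involves nearest neighbors, so for general $\mu_n$ it is not the exact complement of the condition in Theorem \ref{thm:test}. For bounded densities with bounded support, the two conditions meet at the same order.

\begin{corollary}\label{cor:threshold}
Let $\mu_n=\mu$ have bounded support and a bounded density on $\mathbf R^k$, $k\ge5$. Suppose $np_n^2\to\infty$, and define $\mathbf Q_n$ as in Theorem \ref{thm:all}.
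\begin{enumerate}[\rm (a)]
\item If $n^{2/k}p_n\to\infty$, then, with the design and numbering of Theorem \ref{thm:test}, its conclusions hold for every sequence $Q_n\in\mathbf Q_n$.
\item If $n^{2/k}p_n\to0$, then the conclusion of Theorem \ref{thm:all} holds.
\end{enumerate}
\end{corollary}

With five or more such covariates, there is thus a range $n^{-1/2}\ll p_n\ll n^{-2/k}$ in which the instrument is strong and the efficiency bound is nevertheless not uniformly attainable.

\section{Recommendations for Empirical Practice}\label{sec:recs}

Our results suggest judging pairs by their average squared distance relative to the compliance rate. This ratio matters most when covariates predict the outcomes of noncompliers well, since that is the least favorable case. If those outcomes are noisy, the efficiency bound is larger, and the same imbalance matters less. When only Lipschitz smoothness is credible and the ratio is large, a change of design reduces the shortfall by a factor of order at most $k^2$. We have not optimized the constants, so these comparisons concern orders of magnitude. Finally, experimenters need not plan for pairs of pairs at the design stage. If the covariates are retained, Theorem \ref{thm:pop} supplies them afterwards.

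\appendix
\section{Proofs of Main Results}

We write $x\lesssim y$ if $x$ is at most a universal constant times $y$. A \emph{scale} is a number $2^j$ with $j\in\mathbf Z$, and $B(x,t)$ is a closed ball. The \emph{cost} of a pairing, path or tree is the sum of its squared edge lengths. Define
\[
H_n(\mu)=E\Big[\min_\pi\frac1n\sum_{1\le i<N}\|X_{\pi(i+1)}-X_{\pi(i)}\|^2\Big],\qquad r(x)=\inf\{t\ge0:\mu(B(x,t))\ge1/N\},\qquad R=\int r^2d\mu.
\]
The function $r$ is $1$-Lipschitz, so $R<\infty$. The closed ball of radius $r(x)$ about $x$ has mass at least $1/N$, and the open ball has mass at most $1/N$. Moreover, $r(x)\to\infty$ as $\|x\|\to\infty$, because $B(x,r(x))$ meets any fixed ball of mass greater than $1-1/N$.

\subsection{Proof of Lemma \ref{lem:identity}}

Let $G_i=Y_i^*(1)+Y_i^*(0)$ and $T_i=Y_i^*(1)-Y_i^*(0)=C_i(Y_i(1)-Y_i(0)-\Delta(Q))$. Then $E[T_i]=0$, $E[T_i^2]\ge p\sigma^2$, and
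\[
2\sqrt nZ_n=\sum_iT_i+\sum_i\bar A_i(G_i-2g(X_i))+2\sum_i\bar A_ig(X_i).
\]
The first sum is uncorrelated with the others, because $\bar A_i$ has mean zero given all covariates and potential variables. Given $(X^{(n)},A^{(n)})$, the second sum has independent centered terms and the third is constant. Since $\var[G_i\mid X_i]+\var[T_i\mid X_i]=2v(X_i)$, we obtain
\begin{equation}\label{eq:var}
\var[Z_n]=p^2\nu^2(Q)+\frac1nE\Big[\Big(\sum_i\bar A_ig(X_i)\Big)^2\Big],\qquad p^2\nu^2(Q)=\frac{E[\var[G_i\mid X_i]]+E[T_i^2]}2\ge\frac{p\sigma^2}2.
\end{equation}
As $g$ is $L$-Lipschitz, this gives $\cE_n\le2L^2I_n/(\sigma^2p)$.

Conversely, let $f$ be bounded and $1$-Lipschitz. Take $X_i\sim\mu$, $C_i\sim\text{Bernoulli}(p)$ and a fair sign $\xi_i$, all independent. Set $D_i(0)=0$, $D_i(1)=C_i$ and $Y_i(d)=Lf(X_i)+(d-\frac12)\sigma C_i\xi_i$. This distribution belongs to $\mathbf Q(\mu,p)$, and it has $g=Lf$ and $p^2\nu^2(Q)=p\sigma^2/2$. By truncation and dominated convergence, restricting to bounded $f$ does not change the supremum that defines $I_n$. \qed

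\subsection{Proof of Theorem \ref{thm:lower}}

Under $\opt$, the coins are independent across pairs, so
\[
E\Big[\Big(\sum_i\bar A_if(X_i)\Big)^2\Big]=E\Big[\sum_j\big(f(X_{\pi(2j)})-f(X_{\pi(2j-1)})\big)^2\Big].
\]
Hence $I_n(\opt,\mu)\le M_n(\mu)$. Alternate edges of a path through the sample form a pairing, so $M_n(\mu)\le H_n(\mu)$. For any design, Lemmas \ref{lem:path} and \ref{lem:fine} below therefore give
\[
M_n(\mu)\le H_n(\mu)\lesssim R+I_n(\cA,\mu)\lesssim k^2I_n(\cA,\mu).
\]
Both claims now follow from Lemma \ref{lem:identity}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

In this proof $\pi$ is the number $3.14\ldots$. We use the following result of \cite{HSSZ}, which combines their unbiasedness result and their ridge regression bound, with design parameter $1/2$. For any vectors $x_1,\dots,x_n$ of norm at most $\xi$, the Gram--Schmidt walk produces random signs $z_1,\dots,z_n$ with $E[z_j]=0$ such that, for all $y\in\mathbf R^n$ and all $\beta$,
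\begin{equation}\label{eq:gsw}
E\Big[\Big(\sum_jz_jy_j\Big)^2\Big]\le2\sum_j(y_j-x_j'\beta)^2+2\xi^2\|\beta\|^2.
\end{equation}

\emph{The distribution.} Let $q=\lfloor k/2\rfloor\ge3$, let $\omega$ be the volume of the unit ball in $\mathbf R^q$, and define $b$ by $N\omega b^q=1$. By comparing volumes, a maximal $(b/30)$-separated subset of $B(0,b)\subset\mathbf R^q$ has at least $30^q$ points. Let $\mathcal W$ consist of exactly $30^q$ of them. Let $X_i=(U_i,W_i)$, with independent components uniform on $[0,1]^q$ and $\mathcal W$. If $k$ is odd, append a zero coordinate.

\emph{Optimal pairing.} Pairing the $U_i$ as in Lemma \ref{lem:greedy}, and using $\|W_i-W_{i'}\|\le2b$, shows that for large $n$ the optimal pairs have average squared distance at most $53b^2$ in every sample. So fewer than a quarter of the units are more than $15b$ from their partners. The probability that a given unit is within $15b$ of another unit with the same value of $W$ is at most $N\omega(15b)^q/30^q\le1/8$. The expected fraction of pairs whose members have different values of $W$ is therefore at least $1/2$.

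Let $f(u,w)=\varepsilon_wb/60$, with independent fair signs $\varepsilon_w$. This function is $1$-Lipschitz on the support of $\mu$, so it has a $1$-Lipschitz extension to $\mathbf R^k$. Averaging over the signs gives
\begin{equation}\label{eq:b}
(b/60)^2\le I_n(\opt,\mu)\le M_n(\mu)\le53b^2.
\end{equation}

\emph{The competing design.} Let $e_0=1$ and $e_j(t)=\sqrt2\cos(\pi jt)$ for $j\ge1$. The functions
\[
\psi_{w,l}(u,w')=30^{q/2}I\{w'=w\}\prod_{1\le j\le q}e_{l_j}(u_j),\qquad w\in\mathcal W,\quad l\in\{0,1,\dots\}^q,
\]
form an orthonormal basis of $L^2(\mu)$. Put $\lambda_l=\max\{1,\|l\|\}$, define $\Lambda$ by $30^q\omega\Lambda^q=N$, and let $F$ be the vector with entries $\psi_{w,l}/\lambda_l$ for $w\in\mathcal W$ and $\|l\|\le\Lambda$. Each nonzero coordinate of $l$ contributes a factor of at most $2$ to $\psi_{w,l}^2$. Hence, on the support of $\mu$ and for large $n$,
\[
\|F\|^2\le30^q\sum_{l\in\mathbf Z^q:\,\|l\|\le\Lambda}\lambda_l^{-2}=(1+o(1))\frac{q}{q-2}30^q\omega\Lambda^{q-2}\le\frac{4N}{\Lambda^2}.
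\]
Run the Gram--Schmidt walk on $x_j=F(X_{2j-1})-F(X_{2j})$, and set $\bar A_{2j-1}=z_j$ and $\bar A_{2j}=-z_j$. This design $\cA$ satisfies Assumption \ref{ass:A}, and we may take $\xi^2=16N/\Lambda^2$.

Let $f$ be $1$-Lipschitz, with coefficients $\theta_{w,l}$ in this basis. Since $\sum_i\bar A_i=0$, we may subtract a constant and assume $\int_{[0,1]^q} f(u,0)\,du=0$. Then $\sum_w\theta_{w,0}^2\le b^2\le1$ for large $n$. Integration by parts in each coordinate of $u$ and Bessel's inequality give $\pi^2\sum_{w,l}\|l\|^2\theta_{w,l}^2\le1$. Taking $\beta_{w,l}=\lambda_l\theta_{w,l}$, we get $\|\beta\|^2\le2$ and $\int(f-F'\beta)^2d\mu\le\Lambda^{-2}$. Apply \eqref{eq:gsw} given $X^{(n)}$, with $y_j=f(X_{2j-1})-f(X_{2j})$, and take expectations. This yields
\[
I_n(\cA,\mu)\le\frac4{\Lambda^2}+\frac{128}{\Lambda^2}.
\]
Finally, $b\Lambda=1/(30\omega^{2/q})$ and $\omega^{2/q}\le2\pi e/q$, so $I_n(\cA,\mu)\lesssim b^2/k^2$. The theorem follows from \eqref{eq:b} and Lemma \ref{lem:identity}. \qed

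\subsection{Proof of Theorem \ref{thm:pop}}

Given $X_i$, the probability that no other unit lies at distance less than $r(X_i)$ is at least $(1-1/N)^{N-1}\ge1/e$. Hence $R\le eM_n(\mu)$. Lemma \ref{lem:path}, applied to $\opt$, now gives the dimension-free bound
\begin{equation}\label{eq:HM}
H_n(\mu)\lesssim M_n(\mu)\le\bar M_n.
\end{equation}
Apply Lemma \ref{lem:tree} to a spanning tree of the sample of minimum cost. This produces an ordering $i_1,\dots,i_N$ of the units. Since every path is a tree, the expected cost of the resulting path is at most $6nH_n(\mu)$.

The experimental pairs and the pairs $\{i_{2j-1},i_{2j}\}$ are two perfect matchings. Their union consists of even cycles, so it has a proper two-coloring. One color class contains exactly one unit $u_j$ from each $\{i_{2j-1},i_{2j}\}$, and exactly one unit from each experimental pair. Give the number $j$ to the experimental pair that contains $u_j$.

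The squared distance between $u_{2j-1}$ and $u_{2j}$ is at most three times the cost of the path $i_{4j-3},\dots,i_{4j}$. A member of pair $2j-1$ is joined to a member of pair $2j$ by at most three steps, passing through $u_{2j-1}$ and $u_{2j}$. The expectation in the first claim is therefore at most $3\bar M_n+54H_n(\mu)$, and \eqref{eq:HM} proves that claim.

For the second claim, let $\dot g_j$ and $\dot\tau_j$ be the differences of $g$ and $\tau$ within pair $j$, and let $\bar\tau_j$ and $\bar v_j$ be the averages of $\tau$ and $v$ over that pair. Given $X^{(n)}$, the variables $\delta_j(\Delta(Q))$ are independent, with means $\bar\tau_j$ and variances $\bar v_j+\dot g_j^2$. It follows that
\begin{equation}\label{eq:S}
E[S_n^2(\Delta(Q))\mid X^{(n)}]=\frac1N\sum_i\Big(v(X_i)+\frac{\tau(X_i)^2}2\Big)+\frac1n\sum_{j\le n}\dot g_j^2-\frac1{8n}\sum_{j\le n}\dot\tau_j^2+\frac1{2n}\sum_{j\le n/2}(\bar\tau_{2j-1}-\bar\tau_{2j})^2.
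\end{equation}
By \eqref{eq:var}, the first two terms together have expectation $\var[Z_n]$. Since $\tau$ is $2L$-Lipschitz, each of the last two has expected absolute value $\lesssim L^2\bar M_n$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

Write $\Delta=\Delta(Q_n)$ and $s_n^2=p_n^2\nu^2(Q_n)$. By \eqref{eq:var}, $s_n^2\ge p_n\sigma^2/2$, so $ns_n^2\to\infty$ and $M_n(\mu_n)=o(s_n^2)$. Note that $|Y_i^*(a)|\le3B$. Decompose $Z_n=Z_{n,1}+Z_{n,2}+Z_{n,3}$, where
\[
Z_{n,1}=\frac1{\sqrt n}\sum_i\bar A_i\big(Y_i^*(A_i)-m_{A_i}(X_i)\big),\qquad Z_{n,2}=\frac1{2\sqrt n}\sum_i\tau(X_i),\qquad Z_{n,3}=\frac1{\sqrt n}\sum_i\bar A_ig(X_i).
\]
Here $E[Z_{n,3}^2]\le L^2M_n(\mu_n)=o(s_n^2)$. Given $(X^{(n)},A^{(n)})$, the sum $Z_{n,1}$ has independent centered terms and variance
\[
V_n=\frac1N\sum_iv(X_i)+\frac1N\sum_i\bar A_i\big(v_1(X_i)-v_0(X_i)\big).
\]
We have $E[V_n]=E[v(X_i)]$ and, by independence of the coins, $\var[V_n]\le3E[v(X_i)^2]/N=O(s_n^2/n)=o(s_n^4)$.

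Consider any sum of independent centered terms that are bounded by $b$ and have total variance $w$. By Lindeberg's replacement argument, its characteristic function is within $O(|t|^3bw)$ of $e^{-t^2w/2}$. Apply this conditionally to $Z_{n,1}/s_n$, and then unconditionally to $Z_{n,2}/s_n$. In both cases $b=O(1/(\sqrt ns_n))\to0$. Since $Z_{n,2}$ is a function of $X^{(n)}$ and $E[v(X_i)]+\var[Z_{n,2}]=s_n^2$, we obtain $Z_n/s_n\cd N(0,1)$.

Next, $\hat p_n=\frac1N\sum_iC_i+\frac1N\sum_i\bar A_i(D_i(1)+D_i(0))$ has mean $p_n$ and variance at most $2/n$. Thus $\hat p_n/p_n\cp1$, and \eqref{eq:wald} gives the first conclusion.

Given $X^{(n)}$, the summands of $nS_n^2(\Delta)$ are independent, nonnegative and bounded. The conditional variance of $S_n^2(\Delta)$ is therefore $O(1/n)$ times its conditional mean. In \eqref{eq:S}, the first term has mean $s_n^2$ and variance $O(s_n^2/n)$, and the other terms have expected absolute value $O(M_n(\mu_n))$. Hence $S_n^2(\Delta)/s_n^2\cp1$. Finally, $S_n(t)$ is a norm of the vector $(\delta_j(t))_{j\le n}$, and $S_n^2(t)\le\frac3{2n}\sum_j\delta_j(t)^2$. By the triangle inequality,
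\[
|S_n(\hat\Delta_n)-S_n(\Delta)|\le\sqrt{3/2}\,|\hat\Delta_n-\Delta|=O_P\Big(\frac{s_n}{\sqrt np_n}\Big)=o_P(s_n).
\]
Together with $\hat p_n/p_n\cp1$, this gives the second conclusion. \qed

\subsection{Proof of Theorem \ref{thm:all}}

Fix $\gamma>0$ and an integer $J>12K^2/\gamma^2$. Write $p=p_n$ and $h=\sigma\sqrt p$.

\emph{Two families of distributions.} Tile $\mathbf R^k$ by a grid of cubes of side $2kJ^2h/L$. Under a uniformly random shift of the grid, any point is within $Jh/L$ of a face with probability at most $1/J$. Fix a shift for which the set of such points has $\mu_n$-mass at most $1/J$. Give each cube $S$ independent fair signs $\varepsilon_{S,1},\dots,\varepsilon_{S,J}$. For $x\in S$, let
\[
\chi(x)=\min\Big\{1,\frac{L\dist(x,\partial S)}{Jh}\Big\},\qquad f_\varepsilon(x)=h\chi(x)\sum_{1\le j\le J}\varepsilon_{S,j}.
\]
The function $f_\varepsilon$ is $L$-Lipschitz on each cube and vanishes on the faces, so it is $L$-Lipschitz on $\mathbf R^k$.

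For $\theta\in[0,1)$, define $Q_{\varepsilon,\theta}$ as follows. Take $X_i\sim\mu_n$, $C_i\sim\text{Bernoulli}(p)$ and a fair sign $\xi_i$, all independent. Let $\zeta_i$ be a sign with $E[\zeta_i\mid X_i,C_i,\xi_i]=\theta C_i$. Set
\[
D_i(0)=0,\qquad D_i(1)=C_i,\qquad Y_i(0)=f_\varepsilon(X_i)+h\zeta_i,\qquad Y_i(1)=f_\varepsilon(X_i)+\sigma\xi_i.
\]
Then $\Delta(Q_{\varepsilon,\theta})=-h\theta$ and $m_0=m_1=f_\varepsilon+ph\theta$, and complier effects have variance at least $\sigma^2$. Since $h\to0$, all of these distributions belong to $\mathbf Q_n$ for large $n$. Moreover,
\begin{equation}\label{eq:nubound}
p^2\nu^2(Q_{\varepsilon,\theta})\le p(\sigma^2+h^2\theta^2)+(1-p)h^2+h^2\le3h^2.
\end{equation}

\emph{The families are hard to distinguish.} Let $P_\theta$ be the distribution of the data, averaged over $\varepsilon$. Call unit $i$ \emph{hidden} if it is alone in its cube and $\chi(X_i)=1$. The diameter of a cube is a fixed multiple of $\sqrt p$. By \eqref{eq:nn}, a given unit therefore fails to be hidden with probability at most $1/J+o(1)$.

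Condition on $X^{(n)}$, on $A^{(n)}$, and on the signs of all cubes that do not contain a hidden control unit. The distribution of these variables does not depend on $\theta$, and revealing the signs can only increase the Kullback--Leibler divergence. Conditionally, the observations $(Y_i,D_i)$ are independent, and there are three cases.
\begin{enumerate}[\rm (i)]
\item If $A_i=1$, the distribution of $(Y_i,D_i)$ does not depend on $\theta$.
\item If $A_i=0$ and $i$ is not hidden, we observe the sign $\zeta_i$, whose mean is $p\theta$. The chi-squared divergence from the case $\theta=0$ is $p^2\theta^2$.
\item If $A_i=0$ and $i$ is hidden, we observe $Y_i/h$, which is the sum of $\zeta_i$ and $J$ fair signs. When $\theta=0$, these $J+1$ signs are exchangeable. The likelihood ratio is therefore $1+p\theta Y_i/(h(J+1))$, and the chi-squared divergence is $p^2\theta^2/(J+1)$.
\end{enumerate}
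The Kullback--Leibler divergence is additive and is at most the chi-squared divergence. Hence $\mathrm{KL}(P_\theta\,\|\,P_0)\le Np^2\theta^2(2/J+o(1))$. Take $\theta=\gamma\sqrt J/(p\sqrt n)$, which tends to zero. By Pinsker's inequality, the total variation distance between $P_\theta$ and $P_0$ is at most $\sqrt2\gamma+o(1)$.

The two values of $\sqrt n\Delta$ differ by $\gamma\sqrt Jh/p$, which exceeds $2K\sqrt3h/p$. Under at least one of $P_0$ and $P_\theta$, the error $\sqrt n|\tilde\Delta_n-\Delta|$ thus exceeds $K\sqrt3h/p$ with probability at least $(1-\sqrt2\gamma)/2-o(1)$. The same holds under some component of that mixture. Now use \eqref{eq:nubound}, and let $\gamma\downarrow0$. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

After rescaling, Lemma \ref{lem:greedy} gives $M_n(\mu)=O(n^{-2/k})$, so (a) follows from Theorem \ref{thm:test}. For fixed $t>0$, the bounded density and a union bound give $P\{\min_{i\ge2}\|X_1-X_i\|^2\le tp_n\}=O(np_n^{k/2})$. In case (b) this tends to zero, so Theorem \ref{thm:all} applies. \qed

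\subsection{Auxiliary Results}

We twice use the following observation. Let $\phi_s$ be finitely many $1$-Lipschitz functions, where $\phi_s$ takes at most two values outside a set $\Gamma_s$. Suppose no point belongs to more than $J$ of the sets $\Gamma_s$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\sum_s\varepsilon_s\phi_s$ is $J$-Lipschitz for any signs $\varepsilon_s$. Averaging over independent fair signs gives, for any design,
\begin{equation}\label{eq:signs}
nI_n(\cA,\mu)\ge\frac1{J^2}\sum_sE\Big[\Big(\sum_i\bar A_i\phi_s(X_i)\Big)^2\Big].
\end{equation}

\begin{lemma}\label{lem:fine}
For every $\mu$ and every design, $R\lesssim k^2I_n(\cA,\mu)$.
\end{lemma}

\begin{proof}
Fix a finite set of scales. For each scale $t$ in it, the set $E_t=\{x:t\le r(x)<2t\}$ is bounded. Draw i.i.d.\ centers uniformly from a ball that contains the $t$-neighborhood of $E_t$. The \emph{cell} of a center consists of the points within $s=t/8$ of it that are not within $s$ of an earlier center. Almost surely, finitely many cells cover $E_t$. Keep the cells that meet $E_t$.

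A kept cell $S$ has diameter at most $t/4$ and contains a point at which $t\le r<2t$. Hence $\mu(S)\le1/N$, and $3t/4\le r\le9t/4$ on $S$. The latter bounds show that no point belongs to kept cells of more than two scales. So \eqref{eq:signs} applies to the functions $\phi_S(x)=\dist(x,S^c)$ with $J=2$. On the event that $X_i$ is the only sample point in $S$, the squared sum in \eqref{eq:signs} equals $\phi_S(X_i)^2$ under every assignment. Therefore,
\begin{equation}\label{eq:fine}
nI_n(\cA,\mu)\ge\frac14\sum_SN(1-\mu(S))^{N-1}\int\phi_S^2\,d\mu\ge\frac N{4e}\int\sum_S\phi_S^2\,d\mu.
\end{equation}
Now fix $x\in E_t$ and let $h=s/(2k+1)\ge r(x)/(48k)$. The first center to fall in $B(x,s+h)$ falls in $B(x,s-h)$ with probability $(k/(k+1))^k\ge1/e$. In that case its cell $S$ contains $B(x,h)$, so $\phi_S(x)\ge h$. Averaging \eqref{eq:fine} over the centers gives
\[
I_n(\cA,\mu)\ge\frac1{2e^2(48k)^2}\int_{\bigcup_tE_t}r^2\,d\mu.
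\]
The lemma follows on letting the finite set increase to the set of all scales.
\end{proof}

The next lemma is classical; compare \cite{AB}.

\begin{lemma}\label{lem:tree}
For any finite tree with vertices in $\mathbf R^k$, some path that visits each vertex once costs at most six times as much as the tree.
\end{lemma}

\begin{proof}
Root the tree and traverse it depth first, so that each edge is crossed twice. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. Every second step goes from odd depth to even depth. If such a step goes down, its endpoint is listed at that visit. If it goes up, its starting point is. Consecutive listed vertices are thus at most three steps apart, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:path}
For every $\mu$ and every design, $H_n(\mu)\lesssim R+I_n(\cA,\mu)$. The implied constant does not depend on $k$.
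\end{lemma}

\begin{proof}
\emph{Step 1: a net adapted to $\mu$.} Fix $\eta>0$. Having chosen $z_1,\dots,z_{l-1}$, let
\[
U_l=\{x:\|x-z_j\|>2(r(x)+\eta)\text{ for all }j<l\}.
\]
Stop if $U_l$ is empty. Otherwise, choose $z_l\in U_l$ with $r(z_l)\le\inf_{U_l}r+\eta$. For $j<l$ we have $z_l\in U_j$, so $r(z_j)\le r(z_l)+\eta$. It follows that $\|z_l-z_j\|>2\max\{r(z_l),r(z_j)\}$. The balls $B(z_l,r(z_l))$ are thus disjoint. Each has mass at least $1/N$, so the construction stops with a set $\mathcal Z$ of at most $N$ points.

Let $z(x)$ be the point of $\mathcal Z$ nearest to $x$, with ties broken by index, and let $\rho(x)=\|x-z(x)\|$. The stopping rule gives $\rho\le2(r+\eta)$. The \emph{region} $\{x:z(x)=z_l\}$ contains $B(z_l,r(z_l))$, so every region has mass at least $1/N$.

\emph{Step 2: the spanning tree of the net.} Let $\Xi$ be the cost of a minimum spanning tree of $\mathcal Z$. We claim that
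\begin{equation}\label{eq:coarse}
\Xi\le448\,nI_n(\cA,\mu)+172\,N\int\rho^2d\mu.
\end{equation}
This is trivial if $\mathcal Z$ is a single point. Otherwise, associate with each edge of length $\ell$ the scale $t\in[\ell/2,\ell)$, and let $\mathcal T$ be the set of these scales. For $t\in\mathcal T$, deleting the edges longer than $t$ splits $\mathcal Z$ into $\kappa(t)\ge2$ components, which we call $t$-clusters. Since the tree is minimal, distinct $t$-clusters are more than $t$ apart. Exactly $\kappa(t)-1$ edges are longer than $t$, so
\begin{equation}\label{eq:kappa}
\Xi\le4\sum_{t\in\mathcal T}t^2\kappa(t).
\end{equation}

Call a $t$-cluster $S$ \emph{diffuse} if $\mu\{x:z(x)\in S,\ \rho(x)>t/4\}\ge1/(2N)$, and \emph{tight} otherwise. There are at most $2N\mu\{\rho>t/4\}$ diffuse $t$-clusters. Summing a geometric series gives
\begin{equation}\label{eq:diffuse}
\sum_{(t,S)\text{ diffuse}}t^2\le2N\int\sum_{t\in\mathcal T:\,t<4\rho(x)}t^2\,d\mu(x)\le43N\int\rho^2d\mu.
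\end{equation}

For a tight $t$-cluster $S$, define
\[
\phi_{t,S}(x)=\min\{t/4,\ (t/2-\dist(x,S))^+\},\qquad\Gamma_{t,S}=\{x:t/4<\dist(x,S)<t/2\}.
\]
If $\dist(x,S)<t/2$, then $z(x)\in S$ and $\rho(x)=\dist(x,S)$. A point of the moat $\Gamma_{t,S}$ therefore determines both $t$ and $S$. So the moats are disjoint, and \eqref{eq:signs} applies with $J=1$.

Let $\alpha$ be the mass of $\{\phi_{t,S}=t/4\}$, and let $\beta$ be the mass of $\{\phi_{t,S}=0\}$. By tightness, the moat has mass less than $1/(2N)$, so $\alpha+\beta\ge1-1/(2N)$. The regions of $S$ have total mass at least $1/N$, so tightness also gives $\alpha\ge1/(2N)$. Since $\phi_{t,S}$ vanishes on the regions of the other $t$-clusters, $\beta\ge1/N$. Thus $|\beta-\alpha|\le(\alpha+\beta)(1-1/N)$. The probability that the moat contains no sample point while $\{\phi_{t,S}=t/4\}$ contains an odd number of them is
\[
\frac{(\beta+\alpha)^N-(\beta-\alpha)^N}2\ge\frac12\Big(1-\frac1{2N}\Big)^N\Big(1-\frac1e\Big)\ge\frac17.
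\]
On this event, $|\sum_i\bar A_i\phi_{t,S}(X_i)|\ge t/4$ under every assignment. By \eqref{eq:signs}, $\sum_{(t,S)\text{ tight}}t^2\le112\,nI_n(\cA,\mu)$. Together with \eqref{eq:kappa} and \eqref{eq:diffuse}, this proves \eqref{eq:coarse}.

\emph{Step 3: a path through the sample.} By Lemma \ref{lem:tree}, we may renumber $\mathcal Z$ so that $\sum_l\|z_{l+1}-z_l\|^2\le6\Xi$. Sort the sample by the index of $z(X_i)$. For each $l$, at most one step of the resulting path goes from an index $l'\le l$ to an index $l''>l$. Let $u_l=l''-l'$ for that step, and let $u_l=0$ if there is none. By the triangle and Cauchy--Schwarz inequalities, the path costs at most
\[
6\sum_i\rho(X_i)^2+3\sum_lu_l\|z_{l+1}-z_l\|^2.
\]
Now $u_l$ is at most one plus the lengths of the two runs of empty regions that end at $l$ and begin at $l+1$. Any $j$ specified regions are all empty with probability at most $(1-j/N)^N\le e^{-j}$. Hence $E[u_l]\le1+2/(e-1)<3$, and
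\[
nH_n(\mu)\le6N\int\rho^2d\mu+54\,\Xi.
\]
Substitute \eqref{eq:coarse}, use $\int\rho^2d\mu\le8R+8\eta^2$, and let $\eta\downarrow0$.
\end{proof}

The last lemma is a standard packing bound.

\begin{lemma}\label{lem:greedy}
Let $q\ge3$, let $\omega$ be the volume of the unit ball in $\mathbf R^q$, and define $b$ by $N\omega b^q=1$. If $n$ is sufficiently large in terms of $q$, then any $N$ points of $[0,1]^q$ can be paired with average squared distance at most $49b^2$.
\end{lemma}

\begin{proof}
Repeatedly pair the two closest remaining points. The points that end up more than $t$ from their partners are more than $t$ from one another. For $t\le1$, the balls of radius $t/2$ about them are disjoint and lie in a cube of side $2$. These points therefore make up a fraction at most $(4b/t)^q$ of all points. Since no distance exceeds $\sqrt q$, the average squared distance is at most
\[
\int_0^\infty2t\min\{1,(4b/t)^q\}\,dt+q(4b)^q=\frac{16q}{q-2}b^2+q(4b)^q.
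\]
This is at most $49b^2$ once $b$ is small enough.
\end{proof}

\end{document}
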